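\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\MSE}{MSE}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\HS}{\mathrm{HS}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\title{An Elementary Proof of the Finite-Sample Bound\\ for Expected Signature Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Schenck has bounded the mean-squared error of the block-averaging estimator of an expected signature, for a stationary rough path that is strongly mixing or has decaying block covariances. That proof draws on Lyons' factorial estimate, the continuity of the Lyons lift, and Rio's quantile inequality. We prove the whole theorem from the definition of the signature and basic integration theory. Repeated bisection of a block writes each higher signature coefficient as a series of products of lower ones. One induction on this series gives measurability, stationarity and all moments, and one double integral turns the moments into covariance bounds for every mixing regime. The hypotheses and rates are unchanged, and the levelwise constants become explicit.
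\end{abstract}

\section{Introduction}

We give a short, self-contained proof of the main theorem of \citet[Thm.~3.3]{Schenck2026a} on estimating an expected signature from one trajectory. The signature is the sequence of iterated integrals of a path \citep{Lyons1998,FrizVictoir2010}. Its mean plays for a random path the role that moments play for a random vector.

The estimator cuts a stationary trajectory into $K$ blocks of length $\Delta$, interpolates $n$ observations linearly in each block, and averages the resulting signatures up to level $M$. When the dependence between blocks is summable, the theorem states that
\[
\MSE\;\le\;\frac{C_{\mathrm{bias}}(\Delta,M)}{(n-1)^{\gamma}}+\frac{V(\Delta)}{K},
\]
and it gives slower rates in $K$ otherwise. The first term comes directly from an assumption. The work lies in the second. Moments are assumed only for the $p$-rough path, which consists of the levels up to $p$, and strong mixing concerns only events. What has to be bounded are covariances of unbounded variables at all levels up to $M$.

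Schenck bounds the higher levels along each sample path by Lyons' factorial estimate, which rests on the neo-classical inequality, and then takes expectations. Stationarity of the block signatures is derived from the continuity theorem for the Lyons lift. Covariances are handled by a vector version of the quantile inequality of \citet{Rio1993}, applied separately for exponential and polynomial mixing.

Our observation is that no quantitative pathwise estimate is needed. The moment assumption already scales with the length of the time interval. We can therefore bisect at deterministic midpoints and take $L^q$ norms term by term, which leaves a geometric series (Lemma~\ref{lem:bisection}). Because the grid is deterministic, the same expansion shows that the signature of a block is measurable with respect to that block and commutes with time shifts. The continuity theorem then drops out as well. Mixing is applied to one coefficient at a time, through an integral that can be evaluated exactly (Lemma~\ref{lem:cov}).

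Our argument is closest to the original one, from which we keep the split into two error terms, the telescoping at level one, and the summation over lags. A later revision restates the theorem and sketches the same route \citep[Thm.~3.4]{Schenck2026b}. The techniques behind our two lemmas are classical. Bisection underlies the sewing lemma of \citet{FeyelPradelle2006}; see also \citet{Gubinelli2004}. The recursion~\eqref{eq:g} appears for deterministic H\"older rough paths in \citet[Sec.~II]{FPM2008}, who also use sewing in $L^2$. Lemma~\ref{lem:cov} is an inequality of the type due to \citet{Davydov1968}. We follow Rio in starting from the identity of \citet{Hoeffding1940}, and use Markov's inequality in place of quantile functions. For the estimation problem itself, \citet{Lucchese2025} prove $L^q$ convergence of signatures along refining partitions, consistency, and asymptotic normality. \citet{Huber2026} obtains minimax rates for Gaussian processes under a different dependence condition.

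Section~\ref{sec:prelim} sets out the assumptions. Section~\ref{sec:main} proves the bisection lemma and states the theorem, and Section~\ref{sec:discussion} compares the two arguments. Appendix~\ref{app:proofs} completes the proof.

\section{Preliminaries}\label{sec:prelim}

The setting and all five assumptions are those of \citet{Schenck2026a}.

\subsection{Tensor Algebra}

An element $a$ of the truncated tensor algebra $T^{(M)}(\R^d)$ is a family of real numbers $a^w$, indexed by the words $w$ of length $|w|\le M$ in the letters $1,\dots,d$. Its level $m$, written $a^{(m)}$, consists of the $d^m$ coefficients with $|w|=m$. We use the inner product $\langle a,b\rangle=\sum_w a^wb^w$ and its norm $\|\cdot\|_{\HS}$. For a random vector $Y$, set $\Var(Y):=\E\|Y-\E Y\|^2$. For a real random variable, $\|\cdot\|_q$ is the $L^q$ norm.

\subsection{Rough Paths}

Let $p\ge1$, $\beta:=1/p$ and $M\ge\lfloor p\rfloor$. Let $(X_t)_{t\ge0}$ be a continuous process in $\R^d$, lifted to a random geometric $p$-rough path $\X$. For an interval $J$ put $\mathcal F_J:=\sigma(X_u:u\in J)$. As in the original paper, $\X_{s,t}$ is taken to be $\mathcal F_{[s,t]}$-measurable.

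The signature is defined as the unique multiplicative extension of $\X$ with finite $p$-variation \citep[Thm.~2.2.1]{Lyons1998}. Write $S^w_J$ for its coefficients over $J$. Spelled out, the definition says that the following hold along each sample path.
\begin{enumerate}
\item[(S1)] \emph{Extension.} For $|w|\le p$, $S^w_{[s,t]}$ is the $w$-coefficient of $\X_{s,t}$. Thus level zero is $1$, level one is $X_t-X_s$, and $|S^w_J|\le\|\X\|_{p\text{-var};J}^{|w|}$ for $1\le|w|\le p$.
\item[(S2)] \emph{Chen's identity.} $S^w_{[s,t]}=\sum_{uv=w}S^u_{[s,r]}S^v_{[r,t]}$ for $s\le r\le t$.
\item[(S3)] \emph{Finite $p$-variation.} On each compact interval there is a control $\omega$ such that $|S^w_J|\le\omega(J)^{|w|\beta}$ for all compact subintervals $J$ and $1\le|w|\le M$.
\end{enumerate}
A control is a nonnegative superadditive function of intervals that is continuous in the endpoints and vanishes on single points. It depends on the sample path, and we need to know nothing about its size. The inequality in (S1) holds for the homogeneous $p$-variation norm built from either the Carnot--Carath\'eodory norm or $\max_{1\le m\le p}\|a^{(m)}\|^{1/m}$. An equivalent norm would only rescale the constants $C_r(T)$ below.

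\subsection{Assumptions}

Fix $\Delta>0$ and let $I_k:=[(k-1)\Delta,k\Delta]$. Let $Z_k:=(S^w_{I_k})_{|w|\le M}$. For $n\ge2$, let $Y_k$ be the signature, truncated at level $M$, of the piecewise-linear path through the values of $X$ on the grid of mesh $\delta:=\Delta/(n-1)$ in $I_k$. Put
\[
W_k:=Z_k-\E Z_k,\qquad
c_{h,m}:=\E\langle W_1^{(m)},W_{1+h}^{(m)}\rangle,\qquad
L_m:=\frac{d^m\,\Delta^{2m\beta}}{\bigl(\Lambda_p\,(m/p)!\bigr)^2}.
\]
The expectations exist by Lemma~\ref{lem:bisection}. Here $(m/p)!:=\Gamma(1+m/p)$, and $\Lambda_p>0$ is Lyons' constant, whose value plays no role below.

\begin{assumption}[Moments]\label{ass:M}
$\E\|X_0\|^2<\infty$, and there are finite constants $C_r(T)$, for $r\ge1$ and $T<\infty$, with $\E\|\X\|^r_{p\text{-var};J}\le C_r(T)|J|^{r\beta}$ for all compact intervals $J\subseteq[0,T]$.
\end{assumption}

\begin{assumption}[Strong mixing]\label{ass:A}
Let $\alpha_X(t)$ be the supremum of $|\Pp(A\cap B)-\Pp(A)\Pp(B)|$ over $s\ge0$, $A\in\mathcal F_{[0,s]}$ and $B\in\mathcal F_{[s+t,\infty)}$. With positive constants, one of the following holds for all $t\ge0$:
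\[
\text{(E)}\quad\alpha_X(t)\le C_Xe^{-\lambda_Xt},\qquad\qquad
\text{(P)}\quad\alpha_X(t)\le C_X(1+t)^{-\nu}.
\]
\end{assumption}

\begin{assumption}[Covariance decay]\label{ass:Ap}
There are finite constants $C'_m$ with $|c_{h,m}|\le C'_mL_m\psi(h)$ for $h\ge1$ and $1\le m\le M$, where, for some $\lambda>0$ or $\nu>0$,
\[
\text{(E$'$)}\quad\psi(h)=e^{-\lambda h\Delta}\qquad\text{or}\qquad
\text{(P$'$)}\quad\psi(h)=(1+h)^{-\nu}.
\]
\end{assumption}

\begin{assumption}[Stationarity]\label{ass:S}
$X$ is strictly stationary, and for each $\tau\ge0$ the shifted lift $(\vartheta_\tau\X)_{s,t}:=\X_{\tau+s,\tau+t}$ has the law of $\X$.
\end{assumption}

\begin{assumption}[Discretization]\label{ass:gamma}
There are $\gamma>0$ and $C_{\mathrm{approx}}(\Delta,M)<\infty$ with $\E\|Y_1-Z_1\|_{\HS}^2\le C_{\mathrm{approx}}(\Delta,M)\,\delta^\gamma$ for all $n\ge2$.
\end{assumption}

\section{Main Results}\label{sec:main}

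\begin{definition}
Set $\widehat\Sigma_K:=K^{-1}\sum_{k=1}^KY_k$ and $\MSE:=\E\|\widehat\Sigma_K-\E Z_1\|^2_{\HS}$.
\end{definition}

The next lemma contains all the rough-path analysis in the proof. Its constants are
\begin{equation}\label{eq:g}
g_m:=1\quad(1\le m\le p),\qquad
g_m:=\frac1{2^{m\beta}-2}\sum_{j=1}^{m-1}g_j\,g_{m-j}\quad(m>p).
\end{equation}

\begin{lemma}[Bisection]\label{lem:bisection}
Let Assumptions~\ref{ass:M} and~\ref{ass:S} hold. Let $w$ be a word of length $m\in\{1,\dots,M\}$, and let $I\subseteq[0,T]$ be a compact interval.
\begin{enumerate}
\item[\textup{(a)}] $S^w_I$ is a measurable function of the increments of $\X$ within $I$, and the same function of $\vartheta_\tau\X$ gives $S^w_{\tau+I}$.
\item[\textup{(b)}] $\|S^w_I\|_q\le g_m\,C_{mq}(T)^{1/q}\,|I|^{m\beta}$ for every $q\ge1$.
\end{enumerate}
In particular, $Z_k$ is $\mathcal F_{I_k}$-measurable and the sequence $(Y_k,Z_k)_{k\ge1}$ is strictly stationary.
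\end{lemma}

\begin{proof}
We use induction on $m$. For $m\le p$, both claims follow from (S1) and Assumption~\ref{ass:M} with $r=mq$.

Let $m>p$, so that $m\beta>1$. Let $\mathcal D_\ell$ be the partition of $I$ into $2^\ell$ equal intervals, and write $J^-,J^+$ for the left and right halves of $J$. By (S2),
\[
S^w_J-S^w_{J^-}-S^w_{J^+}=\sum_{\substack{uv=w\\|u|,|v|\ge1}}S^u_{J^-}S^v_{J^+}.
\]
Summed over $J\in\mathcal D_\ell$ and $0\le\ell<N$, the left side telescopes to $S^w_I-\sum_{J\in\mathcal D_N}S^w_J$. By (S3) and the uniform continuity of $\omega$,
\[
\sum_{J\in\mathcal D_N}|S^w_J|\le\omega(I)\max_{J\in\mathcal D_N}\omega(J)^{m\beta-1}\longrightarrow0\qquad(N\to\infty).
\]
Hence, along each sample path,
\begin{equation}\label{eq:series}
S^w_I=\sum_{\ell=0}^\infty\ \sum_{J\in\mathcal D_\ell}\ \sum_{\substack{uv=w\\|u|,|v|\ge1}}S^u_{J^-}S^v_{J^+}.
\end{equation}
The right side involves only shorter words, on deterministic subintervals that shift with $I$. This gives (a).

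For (b), take a term with $|u|=j$. H\"older's inequality and the induction hypothesis give
\[
\|S^u_{J^-}S^v_{J^+}\|_q\le\|S^u_{J^-}\|_{mq/j}\,\|S^v_{J^+}\|_{mq/(m-j)}
\le g_jg_{m-j}\,C_{mq}(T)^{1/q}\bigl(2^{-\ell-1}|I|\bigr)^{m\beta}.
\]
Since $\sum_{\ell\ge0}2^\ell\,2^{-(\ell+1)m\beta}=(2^{m\beta}-2)^{-1}$, Minkowski's inequality in~\eqref{eq:series} yields (b).

The last assertion follows from (a), because $Y_k$ is a fixed polynomial in the increments of $X$ along the grid of $I_k$.
\end{proof}

Following Schenck, write $\widehat\Sigma_K-\E Z_1=\mathcal B+\mathcal V$, where
\[
\mathcal B:=\frac1K\sum_{k=1}^K(Y_k-Z_k),\qquad \mathcal V:=\frac1K\sum_{k=1}^KW_k.
\]
Suppressing the dependence on $\Delta$, put $V_1:=\sup_{T>0}\Var(X_T-X_0)$ and, for $2\le m\le M$,
\[
V_m^{(K)}:=c_{0,m}+2\sum_{h=1}^{K-1}|c_{h,m}|,\qquad V_m:=\sup_{K\ge1}V_m^{(K)}.
\]
The variance bound, denoted $V_K(\Delta)$ in the original statement, is
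\[
R_K:=\frac{2V_1}{K^2}+\frac2K\sum_{m=2}^MV_m^{(K)}.
\]

\begin{theorem}[{\citealp[Thm.~3.3]{Schenck2026a}}]\label{thm:main}
Let Assumptions~\ref{ass:M}, \ref{ass:S} and~\ref{ass:gamma} hold, together with Assumption~\ref{ass:A} or~\ref{ass:Ap}. For all $K\ge1$ and $n\ge2$ we have $2\E\|\mathcal V\|_{\HS}^2\le R_K$ and
\begin{equation}\label{eq:mse}
\MSE\le\frac{C_{\mathrm{bias}}(\Delta,M)}{(n-1)^\gamma}+R_K,\qquad
C_{\mathrm{bias}}(\Delta,M):=2C_{\mathrm{approx}}(\Delta,M)\Delta^\gamma.
\end{equation}
Level one accounts for the term $2V_1/K^2$ of $R_K$, and $V_1\le4\tr\Cov(X_0)$. Moreover, the following bounds hold with finite constants independent of $K$ and $n$.
\begin{enumerate}
\item[\textup{(i)}] Under \textup{(E)} or \textup{(E$'$)}, and under \textup{(P)} or \textup{(P$'$)} with $\nu>1$, we have $R_K\le V/K$ with $V:=2V_1+2\sum_{m=2}^MV_m$, and
\begin{equation}\label{eq:Vm}
V_m\le\frac{d^m\widetilde C_m}{\bigl(\Lambda_p(m/p)!\bigr)^2}\,\Delta^{2m\beta}\,\Phi(\Delta)<\infty,\qquad2\le m\le M.
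\end{equation}
The factor $\Phi(\Delta)$ is determined by the decay of the dependence and is the same at every level.
\item[\textup{(ii)}] Under \textup{(P)} with $0<\nu\le1$, we have $R_K\le V_\varepsilon K^{-\nu+\varepsilon}$ for each $\varepsilon\in(0,\nu)$.
\item[\textup{(iii)}] Under \textup{(P$'$)}, we have $R_K\le V_{\mathrm{poly}}K^{-\nu}$ if $0<\nu<1$, and $R_K\le V_{\mathrm{log}}K^{-1}\log K$ for $K\ge2$ if $\nu=1$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof sketch]
Convexity bounds $\mathcal B$, and expanding the square bounds $\mathcal V$. Lemmas~\ref{lem:bisection} and~\ref{lem:cov} show that $|c_{h,m}|$ is at most a constant times $\alpha_X((h-1)\Delta)^\theta$, for any $\theta\in(0,1)$. Every case then reduces to a geometric sum or a sum of powers. The complete argument is in Appendix~\ref{app:proofs}.
\end{proof}

\begin{remark}[Factorial damping]\label{rem:factorial}
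The theorem only asks that $\widetilde C_m$ be finite. The recursion~\eqref{eq:g} nevertheless produces the factorial in~\eqref{eq:Vm}:
\begin{equation}\label{eq:factorial}
g_m\le\frac{(4\kappa)^{m-1}}{(m/p)!},\qquad\kappa:=\bigl(1-2^{1-(\lfloor p\rfloor+1)\beta}\bigr)^{-1}\ge2.
\end{equation}
To see this, put $b_m:=(m!)^\beta g_m$. For $m\le p$ we have $b_m\le m\le\kappa^{m-1}$. For $m>p$, the bound $\binom mj\le2^m$ gives $b_m\le\kappa\sum_{j=1}^{m-1}b_jb_{m-j}$. By induction, $b_m/\kappa^{m-1}$ is at most the $(m-1)$th Catalan number, hence at most $4^{m-1}$. Finally, $(m/p)!\le(m!)^\beta$ because $\Gamma$ is log-convex. Other derivations of factorial decay without the neo-classical inequality are given by \citet{FPM2008}, with a small loss in the exponent, and by \citet{Boedihardjo2016}.
\end{remark}

\section{Discussion}\label{sec:discussion}

Table~\ref{tab:compare} lists the results that the original proof imports and what replaces them. Both proofs take for granted that the signature exists, since the statement refers to it. The present one needs nothing further from rough-path theory, and nothing from mixing theory except the definition of $\alpha_X$.

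\begin{table}[ht]
\centering\small
\caption{Inputs to the two proofs. FV stands for \citet{FrizVictoir2010}.}\label{tab:compare}
\medskip
\begin{tabular}{p{0.17\linewidth}p{0.44\linewidth}p{0.28\linewidth}}
\toprule
Step & \citet{Schenck2026a} & This paper\\
\midrule
Measurability, stationarity & Continuity of the Lyons lift in $p$-variation (FV, Cor.~9.11) & The series~\eqref{eq:series}\\
\addlinespace
Moments & Lyons' factorial estimate and equivalence of homogeneous norms (FV, Thm.~7.44) & The same series, in $L^q$\\
\addlinespace
Covariances & Rio's quantile inequality, a vector version, and one derivation per mixing regime & The integral~\eqref{eq:integral}, used once\\
\bottomrule
\end{tabular}
\end{table}

The shorter argument also gives slightly more. The constants $\widetilde C_m$ are explicit by~\eqref{eq:cov} and~\eqref{eq:factorial}, and the mixing factor $\Phi$ no longer contains a power of the dimension. Moments of the $p$-variation norm are not needed either. The induction uses only the bounds $\E|S^w_J|^{r/|w|}\le C|J|^{r\beta}$ for $1\le|w|\le p$ and $J\subseteq[0,\Delta]$. By Jensen's inequality the single order $r=Mq$ suffices, with $q$ as chosen in Appendix~\ref{app:variance}.

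Since the statement is unchanged, Schenck's rule for allocating observations between $n$ and $K$ follows from it as before. Verifying the assumptions for a given model, such as a fractional Ornstein--Uhlenbeck process, is a separate matter that we do not revisit. For Gaussian models, sharper discretization rates are obtained by \citet{Schenck2026b} and \citet{Huber2026}.

\appendix
\section{Proofs}\label{app:proofs}

\subsection{Auxiliary Estimate}

\begin{lemma}[Covariance bound]\label{lem:cov}
Let $\theta\in(0,1)$ and $q:=2/(1-\theta)$. Let $\xi,\zeta\in L^q$ be real random variables with $|\Pp(A\cap B)-\Pp(A)\Pp(B)|\le\alpha$ for all $A\in\sigma(\xi)$ and $B\in\sigma(\zeta)$. Then
\[
|\Cov(\xi,\zeta)|\le\frac4\theta\,\alpha^\theta\,\|\xi\|_q\|\zeta\|_q.
\]
\end{lemma}

\begin{proof}
By homogeneity we may take $\|\xi\|_q=\|\zeta\|_q=1$. For $x,y\ne0$ let $A_x:=\{\xi/x>1\}$ and $B_y:=\{\zeta/y>1\}$. Then $\xi=\int_\R\sgn(x)\mathbf 1_{A_x}\,dx$, and Markov's inequality gives $\Pp(A_x)\le|x|^{-q}$. The same holds for $\zeta$ and $B_y$.

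The numbers $\Pp(A_x\cap B_y)$ and $\Pp(A_x)\Pp(B_y)$ both lie in $[0,\min(|x|^{-q},|y|^{-q})]$, and they differ by at most $\alpha$. Fubini's theorem applies because $\xi,\zeta\in L^2$, so
\begin{equation}\label{eq:integral}
|\Cov(\xi,\zeta)|\le\iint_{\R^2}\min\bigl(\alpha,|x|^{-q},|y|^{-q}\bigr)\,dx\,dy=\int_0^\alpha4t^{-2/q}\,dt=\frac4\theta\,\alpha^\theta.
\end{equation}
The first equality holds because the integrand exceeds $t\in(0,\alpha)$ precisely on a square of side $2t^{-1/q}$.
\end{proof}

\subsection{Bias Analysis}

The differences $Y_k-Z_k$ are identically distributed by Lemma~\ref{lem:bisection}. Convexity of $\|\cdot\|_{\HS}^2$ and Assumption~\ref{ass:gamma} therefore give
\begin{equation}\label{eq:bias}
\E\|\mathcal B\|_{\HS}^2\le\E\|Y_1-Z_1\|_{\HS}^2\le C_{\mathrm{approx}}(\Delta,M)\,\Delta^\gamma(n-1)^{-\gamma}.
\end{equation}

\subsection{Variance Analysis}\label{app:variance}

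Level zero of $\mathcal V$ vanishes. Level one telescopes to the centered vector $(X_{K\Delta}-X_0)/K$, whose mean square is at most $V_1/K^2$. Also $V_1\le4\Var(X_0)=4\tr\Cov(X_0)$, since every $X_T$ has the law of $X_0$. For $m\ge2$, stationarity gives
\[
\E\|\mathcal V^{(m)}\|^2=\frac1{K^2}\sum_{j,k=1}^Kc_{|j-k|,m}\le\frac{V_m^{(K)}}K.
\]
Adding the levels gives $2\E\|\mathcal V\|_{\HS}^2\le R_K$. Together with~\eqref{eq:bias} and $\|\mathcal B+\mathcal V\|^2\le2\|\mathcal B\|^2+2\|\mathcal V\|^2$, this proves~\eqref{eq:mse}.

To bound the covariances, set $q:=2/(1-\theta)$, where $\theta\in(0,1)$ is given by
\[
\theta:=\begin{cases}
(1+\nu)/(2\nu)&\text{under (P) with }\nu>1,\\
1-\varepsilon/\nu&\text{under (P) with }\nu\le1,\\
1/2&\text{otherwise.}
\end{cases}
\]
We have $c_{h,m}=\sum_{|w|=m}\Cov(S^w_{I_1},S^w_{I_{1+h}})$. By Lemma~\ref{lem:bisection}, both variables in each term have $L^q$ norm at most $g_mC_{mq}(\Delta)^{1/q}\Delta^{m\beta}$. They are measurable with respect to $\mathcal F_{[0,\Delta]}$ and $\mathcal F_{[h\Delta,\infty)}$ respectively. So Lemma~\ref{lem:cov} applies with $\alpha_0:=1$ and $\alpha_h:=\alpha_X((h-1)\Delta)$ for $h\ge1$, and gives
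\begin{equation}\label{eq:cov}
|c_{h,m}|\le D_mL_m\,\alpha_h^\theta\quad(h\ge0),\qquad
D_m:=\frac4\theta\bigl(\Lambda_p\,(m/p)!\,g_m\bigr)^2C_{mq}(\Delta)^{2/q}.
\end{equation}

Under Assumption~\ref{ass:A}, put $\psi(h):=\alpha_h^\theta$ and $\widetilde C_m:=D_m$. Under Assumption~\ref{ass:Ap}, keep the given $\psi$, put $\widetilde C_m:=\max(D_m,C'_m)$, and use~\eqref{eq:cov} only at $h=0$. In both cases
\begin{equation}\label{eq:envelope}
V_m^{(K)}\le\widetilde C_mL_m\,\Phi^{(K)},\qquad\Phi^{(K)}:=1+2\sum_{h=1}^{K-1}\psi(h).
\end{equation}

\subsection{Completion of Proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Only (i)--(iii) remain. Under (E) or (E$'$), $\psi$ decays geometrically, so $\Phi^{(K)}$ is bounded. In the polynomial cases $\psi(h)=O(h^{-\mu})$, with $\mu=\nu$ under (P$'$) and $\mu=\theta\nu$ under (P); for the latter, use $1+(h-1)\Delta\ge\min(1,\Delta)\,h$. Then $\Phi^{(K)}$ is $O(1)$ if $\mu>1$, $O(\log K)$ if $\mu=1$, and $O(K^{1-\mu})$ if $\mu<1$.

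Our choice of $\theta$ gives $\mu>1$ in the polynomial cases of (i), $\mu=\nu-\varepsilon<1$ in (ii), and $\mu=\nu$ in (iii). In case (i), therefore, \eqref{eq:envelope} proves~\eqref{eq:Vm} with $\Phi(\Delta):=1+2\sum_{h\ge1}\psi(h)<\infty$.

Let $\rho_K$ be the asserted rate: $K^{-1}$, $K^{-\nu+\varepsilon}$, $K^{-\nu}$ or $K^{-1}\log K$, with $K\ge2$ in the last case. We have shown that $\Phi^{(K)}=O(K\rho_K)$, and in each case $K^{-2}\le\rho_K$. Hence $R_K\le V_*\,\rho_K$, where
\[
V_*:=2V_1+2\sup_K\frac1{K\rho_K}\sum_{m=2}^MV_m^{(K)}
\]
is finite by~\eqref{eq:envelope}. In the four cases, $V_*$ is exactly the constant $V$, $V_\varepsilon$, $V_{\mathrm{poly}}$ or $V_{\mathrm{log}}$ defined in \citet[App.~A.4]{Schenck2026a}.
\end{proof}

\end{document}
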